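\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cP}{{\cal P}}
\newcommand{\yy}{\langle y\rangle}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Polynomial Lyapunov Functions for Planar Switched Systems: the Asymptotics of the Minimal Degree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Abstract}
Consider a planar linear switched system with two Hurwitz modes. If it is asymptotically stable under arbitrary switching, it has a common polynomial Lyapunov function, but the least degree of such a function is known to be unbounded. We determine how this degree blows up.

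Let $\cR$ be the factor by which the worst-trajectory contracts in half a turn. When stable pairs tend to a Hurwitz pair whose worst-trajectory is periodic, the least degree is asymptotic to $\sqrt{\cC/(1-\cR)}$. We give $\cC$ in closed form in terms of coordinate-invariant parameters of the limit pair, diagonalizable or not. Near every other Hurwitz pair the degree stays bounded.

We also treat any finite set of $2\times2$ matrices whose Lyapunov exponent is not attained by a constant matrix of its convex hull. The best bound on the exponent given by forms of degree $d$ then has an error asymptotic to an explicit positive multiple of $d^{-2}$.
\end{quotation}

{\bf AMS:} 93D30, 93D20, 41A44

\section{Introduction}

Let $\cA$ be a finite set of real $2\times2$ matrices, and consider the switched system
\begin{equation}\label{sys}
\dot x(t)=X(t)x(t),\qquad x\in\R^2,
\end{equation}
where $X(.):[0,\infty[\to\cA$ is an arbitrary measurable function. Our main concern is the case of a pair $\cA=\{A,B\}$.

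\begin{Definition}
The {\bf Lyapunov exponent} $\lambda(\cA)$ is the infimum of the numbers $\mu$ such that, for some $c$, all solutions satisfy $|x(t)|\le ce^{\mu t}|x(0)|$. The system is globally uniformly asymptotically stable ({\bf GUAS}) if $\lambda(\cA)<0$.

A {\bf polynomial Lyapunov function} is a polynomial $V$ such that $V(0)=0$, and $V(x)>0$, $\nabla V(x)\cdot Xx<0$ for all $x\ne0$ and $X\in\cA$. For a GUAS pair, $d(A,B)$ is the least degree of such a function.
\end{Definition}

Let us recall what is known. The stability of a pair was characterized by Boscain \cite{B} in the diagonalizable case and by Balde and Boscain \cite{BB} in the nondiagonalizable one. Their tool is the {\it worst-trajectory}, which switches on the lines where $Ax$ and $Bx$ are parallel. When it rotates around the origin, its norm is multiplied by a number $\cR$ in each half turn. The two results were unified in \cite{BBM}. Set
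$$\Gamma=\tfrac12\big(Tr(A)Tr(B)-Tr(AB)\big),\qquad \Gamma_0=\sqrt{\det A\det B},\qquad\Delta=4(\Gamma^2-\Gamma_0^2).$$

\begin{Theorem}\label{t-bbm}{\bf (Balde, Boscain, Mason)}
A pair of Hurwitz matrices falls in one of the following cases.
\begin{description}
\item[S1.] $\Gamma>-\Gamma_0$ and $Tr(AB)>-2\Gamma_0$. There is a quadratic Lyapunov function.
\item[S2.] $\Gamma<-\Gamma_0$. A convex combination of $A$ and $B$ has a positive eigenvalue.
\item[S3.] $\Gamma=-\Gamma_0$. A convex combination is singular, and the system is not GUAS.
\item[S4.] $\Gamma>\Gamma_0$ and $Tr(AB)\le-2\Gamma_0$. The worst-trajectory rotates, and $\lambda(\cA)$ has the sign of $\cR-1$.
\end{description}
\end{Theorem}

The next result is taken from \cite{MBC}. Its first part goes back to Molchanov and Pyatnitskii \cite{MP}.

\begin{Theorem}\label{t-mbc}{\bf (Mason, Boscain, Chitour)}
Every GUAS pair has a homogeneous polynomial Lyapunov function, but $d(A,B)$ is unbounded on the set of GUAS pairs.
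\end{Theorem}

In \cite[Remark 2]{BB} this unboundedness is the reason for preferring the worst-trajectory to Lyapunov functions. Here we ask whether the two are linked quantitatively: {\it do the invariants of the worst-trajectory also determine the degree?} We show that asymptotically they do, through a closed formula.

The proofs of unboundedness in \cite{MBC,MCS}, and in \cite{AJ} for discrete time, use compactness and give no rate. Mason, Chitour and Sigalotti \cite{MCS} follow the growth of the degree numerically on one example. For discrete time, Parrilo and Jadbabaie \cite{PJ} prove that forms of degree $d$ give the growth rate with an error $O(1/d)$. To our knowledge, even the order of magnitude of $d(A,B)$ had not been determined.

The systems near which the degree blows up are those satisfying the following assumption.
\begin{description}
\item[(H0)] Every matrix in the convex hull of $\cA$ is Hurwitz, and $\lambda(\cA)=0$.
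\end{description}
Since $\det(uA+(1-u)B)=u^2\det A+2u(1-u)\Gamma+(1-u)^2\det B$, for a pair {\bf (H0)} means case {\bf S4} with $\cR=1$. The idea of the proof is the following.
\begin{description}
\item[A.] Under {\bf (H0)} the worst-trajectory is a closed convex $C^1$ curve, whose curvature jumps at the switching points. A Lyapunov function of a nearby system must be decreasing, and yet almost constant, along a nearby spiral.
\item[B.] At scale $1/d$ near a switching point, a form of degree $d$ that is bounded on this curve looks like an entire function of exponential type. The largest possible type is an equilibrium density $\sigma$. For a pair, $\sigma$ turns out to be linear in the two switching times.
\item[C.] At this scale, a decreasing form gives an entire majorant of $|x|$. The integral of the gap is at least $\pi^2/(3\sigma^2)$. This forces a loss of order $d^{-2}$ at each switching, which $1-\cR$ has to cover.
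\end{description}

Several tools come from approximation theory. Step {\bf C} is a Beurling--Selberg problem whose solution is known \cite{Va,Li}. Rescaling to entire functions is Bernstein's method, and the equilibrium density plays the same role in the Vasiliev--Totik theorem on best approximation (see \cite{T3}). Discretization of a potential and composition with a fixed polynomial are techniques of Totik \cite{T1,T2}. The density of homogeneous polynomials in the even continuous functions on a symmetric convex curve was proved in \cite{BK,V}. What we need, and prove, is a one-sided estimate on the derivative with its exact constant.

Section \ref{s-def} describes the worst-trajectory and defines $\cC$. Section \ref{s-main} states the results. Section \ref{s-aux} formulates the underlying approximation problem. Its lower bound is proved in Section \ref{s-low} and its upper bound in Section \ref{s-up}. Section \ref{s-end} returns to the switched system and computes $\cC$.

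\section{Basic Definitions and the Worst-Trajectory}\label{s-def}

Write $[x,y]=\det(x,y)$, $e=e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp=e'(\theta)$. For a matrix $X$ set
$$a_X(\theta)=e\cdot Xe,\qquad b_X(\theta)=[e,Xe].$$
In polar coordinates, $\dot x=Xx$ reads $\dot r=a_Xr$, $\dot\theta=b_X$. Direct computation gives
\begin{equation}\label{ric}
\frac{a_X}{b_X}-\frac{a_Y}{b_Y}=\frac{[Xe,Ye]}{b_Xb_Y},\qquad
\Big(\frac{a_X}{b_X}\Big)'=1+\Big(\frac{a_X}{b_X}\Big)^2-\frac{\det X}{b_X^2}.
\end{equation}
Define
$$f(\theta)=\max\{a_X(\theta)/b_X(\theta):\ X\in\cA,\ b_X(\theta)>0\},$$
and call $X$ {\it active} at $\theta$ if it realizes this maximum. The next lemma is essentially classical (cf.\ \cite{F,B,BB}). We prove it in the form that we need.

\begin{Lemma}\label{l-worst}
Assume {\bf (H0)}. After a reflection of the plane, if necessary, $f$ is finite and continuous, and the following hold.
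\begin{description}
\item[i)] $a_X-fb_X\le0$ for every $X\in\cA$, with equality exactly where $X$ is active.
\item[ii)] $\int_0^\pi f=0$.
\item[iii)] There is a finite nonempty set $S\subset\R/\pi\Z$ such that one matrix is active throughout each closed arc between consecutive points of $S$. Moreover $J_s:=f'(s+)-f'(s-)>0$ for $s\in S$.
\end{description}
\end{Lemma}
\proof
If $X$ is in the convex hull of $\cA$ and $b_X(\theta)=0$, then $a_X(\theta)$ is an eigenvalue, hence negative. Let $\bar f=\min\{a_X/b_X:b_X<0\}$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. It follows that $f$ and $\bar f$ are continuous with values in the extended line. When $b_X>0>b_Y$, the same observation applied to $|b_Y|X+b_XY$ gives $a_X/b_X<a_Y/b_Y$. Thus $f<\bar f$.

Suppose that $\int_0^\pi f<0<\int_0^\pi\bar f$. The continuous $\pi$-periodic functions $\xi$ with $f<\xi<\bar f$ form a convex set, on which the integral takes both signs. Choose $\xi$ with integral zero. The function $r\exp(-\int_0^\theta\xi)$ has logarithmic derivative $a_X-\xi b_X<0$ along each field. Hence $\lambda(\cA)<0$, a contradiction.

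After a reflection we may therefore assume $\int_0^\pi f\ge0$. If $f(\theta_0)=-\infty$, then $f\le-c/|\theta-\theta_0|$ near $\theta_0$ for some $c>0$, which is impossible. So $f$ is finite, and {\bf i)} follows. In particular the set where $X$ is active is closed.

The quadratic form $[Xx,Yx]$ vanishes identically only if $X$ and $Y$ are proportional. By (\ref{ric}), up to proportionality the active matrix changes only on a finite set $S$. At a change from $X$ to $Y$, the form passes from positive to negative values. Its zero is then simple, so $J_s>0$.

Following active matrices we get a trajectory whose norm is multiplied by $\exp\int_0^\pi f$ in each half turn. Since $\lambda(\cA)=0$, this proves {\bf ii)}. Finally $S\neq\emptyset$, because a Hurwitz matrix has no nonzero periodic orbit.
\qed

Let $\beta(\theta)$ be the largest $b_X(\theta)$ among active matrices. The {\it worst-trajectory} follows a matrix realizing $\beta$. It makes half a turn in time $T$ and runs along a curve $r={\rm const}\cdot e^{-L(\theta)}$, where
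$$T=\int_0^\pi\frac{d\theta}{\beta},\qquad L(\theta)=-\int_0^\theta f .$$
The function $L$ is $\pi$-periodic, $C^1$, and smooth on each closed arc. By (\ref{ric}),
\begin{equation}\label{conv}
1+L'^2+L''>0\ \mbox{ on each closed arc},\qquad L''(s-)-L''(s+)=J_s>0.
\end{equation}

Let $\Lambda$ be the operator $e^{ij\theta}\mapsto|j|e^{ij\theta}$, so that $e^{-t\Lambda}$ is the Poisson integral. On $\pi$-periodic functions,
\begin{equation}\label{Lam}
\Lambda F(\theta_0)=-\frac1\pi\int_0^\pi\big(F'(\theta)-F'(\theta_0)\big)\cot(\theta-\theta_0)\,d\theta .
\end{equation}
In particular $\Lambda$ is bounded from $C^{1,1/2}$ to $C^0$.

\begin{Definition}\label{d-C}
Assume {\bf (H0)}. We set
$$\sigma=1-\Lambda L,\qquad \cC=\frac{\pi^2}6\sum_{s\in S}\frac{J_s}{\sigma(s)^2}.$$
\end{Definition}
Lemma \ref{l-ell} below shows that $\sigma>0$.

\medskip\noindent{\bf The case of a pair.}
Let $Q=[Ae,Be]$. By {\bf i)}, $A$ can be active only where $Q\ge0$, and $B$ only where $Q\le0$. Since $Q$ changes sign on $S$, the set $S$ consists of the two zeros of $Q$. The matrix $A$ is active on $\{Q\ge0\}$ and $B$ on $\{Q\le0\}$. We call $t_1$ and $t_2$ the times spent by the worst-trajectory on these two arcs.

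On the two switching lines we have $Bx=\alpha^\pm Ax$, where
\begin{equation}\label{alpha}
\alpha^\pm=\frac{2\Gamma\pm\sqrt\Delta}{2\det A}>0
\end{equation}
are the eigenvalues of $A^{-1}B$.

For all nearby pairs $Q$ is still indefinite, $b_A>0$ on $\{Q\ge0\}$, and $b_B>0$ on $\{Q\le0\}$. So $f$ equals $a_A/b_A$ and $a_B/b_B$ on these arcs, {\bf i)} still holds, and $\cR=\exp\int_0^\pi f$.

\section{Main Results}\label{s-main}

In the next theorem the first two cases are direct consequences of Theorems \ref{t-bbm} and \ref{t-mbc}. The third is our main result.

\begin{Theorem}\label{t-main}
Let $(A_n,B_n)$ be GUAS pairs of $2\times2$ matrices converging to a pair $(A,B)$ of Hurwitz matrices. One of the following cases occurs.
\begin{description}
\item[1.] $(A,B)$ is GUAS. Then $d(A_n,B_n)$ is bounded.
\item[2.] $(A,B)$ is in case {\bf S3}. Then $d(A_n,B_n)=2$ for large $n$.
\item[3.] $(A,B)$ satisfies {\bf (H0)}. Then
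$$d(A_n,B_n)\sim\sqrt{\frac{\cC}{1-\cR(A_n,B_n)}},$$
where the constant $\cC$ of the pair $(A,B)$ is given by
\begin{equation}\label{C}
\cC=\frac{\pi^4\sqrt\Delta}{6\det A\det B}
\left(\frac{\alpha^+}{(t_1+\alpha^+t_2)^2}+\frac{\alpha^-}{(t_1+\alpha^-t_2)^2}\right).
\end{equation}
\end{description}
\end{Theorem}

The constant (\ref{C}) is unchanged by linear changes of coordinates and by separate positive rescalings of $A$ and $B$. If $A$ is nondiagonalizable and {\bf (H0)} holds, then by \cite{BB} these operations bring the pair to the normal form
$$A=\begin{pmatrix}\eta&1\\0&\eta\end{pmatrix},\qquad
B=\begin{pmatrix}\rho&sign(\delta_B)/k\\k&\rho\end{pmatrix},\qquad \eta,\rho,k<0,$$
where $\delta_B$ is the discriminant of $B$.

\begin{Corollary}\label{c-jordan}
For a pair in this normal form satisfying {\bf (H0)}, formula (\ref{C}) holds with
$$\Delta=k^2-4\eta\rho k+4\eta^2sign(\delta_B),\qquad
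\alpha^\pm=\frac{2\eta\rho-k\pm\sqrt\Delta}{2\eta^2},$$
$$t_1=\frac{\sqrt\Delta}{\eta k},\qquad
t_2=-\frac1\rho\Big(\frac{\sqrt\Delta}k+\frac12\log\frac{\alpha^+}{\alpha^-}\Big).$$
If $B$ is also nondiagonalizable, then $\cC=\pi^4/(3t^3)\approx18.8$, where $t\approx1.1997$ is the positive root of $t=\coth t$.
\end{Corollary}

The second theorem allows any number of modes. For even $d$ let
$$\lambda_d(\cA)=\inf_V\ \max_{X\in\cA,\ x\ne0}\frac{\nabla V(x)\cdot Xx}{d\,V(x)}\ \ge\ \lambda(\cA),$$
where $V$ runs over the positive definite forms of degree $d$. Nonnegative binary forms are sums of squares, so $\lambda_d$ is also the bound computed by the sum of squares method in degree $d$.

\begin{Theorem}\label{t-exp}
Let $\cA$ be a finite set of real $2\times2$ matrices. Assume that every eigenvalue of every matrix in its convex hull has real part less than $\lambda(\cA)$. Then, as $d\to\infty$ through even integers,
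$$\lambda_d(\cA)-\lambda(\cA)\sim\frac{\cC}{T\,d^2},$$
where $\cC>0$ and $T$ are those of the set $\cA-\lambda(\cA){\rm Id}$, which satisfies {\bf (H0)}.
\end{Theorem}

\begin{Remark}\rm
The limit system is fixed in these statements. We claim no uniformity with respect to it, and no estimate of the remainders.
\end{Remark}

\begin{Remark}\rm
Example 4.8 of \cite{MCS} is the pair
$$A=\begin{pmatrix}-0.1&-1\\1&-0.1\end{pmatrix},\qquad B=\begin{pmatrix}-0.1&-\gamma\\1/\gamma&-0.1\end{pmatrix}.$$
It loses stability at $\gamma\approx1.367$, where (\ref{C}) gives $\cC\approx2.05$. The second row below is taken from \cite{MCS}. It gives the value of $\gamma$ up to which degree $d$ was found numerically to suffice. The third row is our asymptotic formula at that value, rounded.
\begin{center}\small
\begin{tabular}{c|ccccccc}
$d$&8&12&16&20&24&28&32\\
$\gamma$&1.348&1.356&1.36&1.3621&1.3634&1.3642&1.3647\\
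$\sqrt{\cC/(1-\cR)}$&12&16&20&24&28&32&35
\end{tabular}
\end{center}
The first and third rows grow at the same rate. This comparison is not used in the proofs.
\end{Remark}

\section{The Approximation Problem}\label{s-aux}

For even $d$, let $\cP_d$ be the space of restrictions to the unit circle of real forms of degree $d$. These are the real $\pi$-periodic trigonometric polynomials of degree at most $d$. Until the end of Section \ref{s-up} we assume the following.
\begin{description}
\item[(H1)] $L$ and $L_n$ are $\pi$-periodic $C^1$ functions, smooth on each closed arc determined by $S$. The function $L$ satisfies (\ref{conv}), and $L_n\to L$ with all derivatives, uniformly on each closed arc. The integers $d=d_n$ are even and tend to infinity.
\end{description}
The quantities $J_s$, $\sigma$, $\cC$ are those of $L$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform in the space variables. The letter $c$ denotes positive constants independent of $n$. We write $O(d^{-\infty})$ for a quantity smaller than every power of $1/d$, and $\yy=(1+y^2)^{1/2}$. We fix a smooth function $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

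\begin{Proposition}\label{p-low}
Assume {\bf (H1)}. Let $\omega\ge0$ be bounded, measurable and $\pi$-periodic. If for every $n$ there is a positive $p\in\cP_d$ with $p'/p-dL_n'\le\omega/d$, then $\int_0^\pi\omega\ge\cC$.
\end{Proposition}

\begin{Proposition}\label{p-up}
Assume {\bf (H1)}. Let $\omega>0$ be smooth and $\pi$-periodic, with $\int_0^\pi\omega>\cC$. Then for large $n$ there is a positive $p\in\cP_d$ such that $p'/p-dL_n'$ is $O(1)$ and is everywhere less than $\omega/d$.
\end{Proposition}

We prepare the proofs with three lemmas.

\subsection{Majorants of $|x|$}
The extremal value in the next lemma is known \cite{Li}. We include a proof because we also need the decay estimates.

\begin{Lemma}\label{l-maj}
Let $\tau>0$. Consider the entire functions $M$ of exponential type at most $\tau$ such that $D(x):=M(x)-|x|\ge0$ on $\R$. Then $\int D\ge\pi^2/(3\tau^2)$. This value is approached arbitrarily well by functions satisfying
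$$c\langle x\rangle^{-2}\le D(x)\le c^{-1}\langle x\rangle^{-2},\qquad|D'(x)|\le c^{-1}\langle x\rangle^{-2}\quad(x\ne0),$$
with $c>0$ depending on the function.
\end{Lemma}
\proof
We may assume that $D$ is integrable. The Paley--Wiener theorem, applied to $M(x)(\sin(\delta x)/\delta x)^4$ with $\delta\to0$, shows that $M$ has spectrum in $[-\tau,\tau]$. Hence $\widehat D(\xi)=\int De^{-i\xi x}dx$ equals $2/\xi^2$ for $|\xi|\ge\tau$. Integrate $D$ against the Fej\'er kernels in the variable $\tau x+\pi$, which are nonnegative. In the limit,
$$0\le\widehat D(0)+\sum_{j\ne0}\frac{2(-1)^j}{j^2\tau^2}=\int D-\frac{\pi^2}{3\tau^2}.$$

For the second statement we may take $\tau=2\pi$. With $l$ running over $\Z+\frac12$, the function
$$M(x)=\frac{\cos^2\pi x}{\pi^2}\Big(2+x\sum_l\frac{sign(l)}{(x-l)^2}\Big)$$
is even and entire, of type at most $2\pi$. For $x>0$ we have $\sum_l(x-l)^{-2}=\pi^2/\cos^2\pi x$ and $1/x=\sum_{l>0}((x+l)^2-\frac14)^{-1}$. Therefore
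$$D(x)=\frac{x\cos^2\pi x}{2\pi^2}\sum_{l>0}\frac1{(x+l)^2\big((x+l)^2-\frac14\big)}.$$
So $D\ge0$, both $D$ and $D'$ are $O(\langle x\rangle^{-2})$, and $D$ vanishes on $\Z+\frac12$. By Poisson summation, the inequality above is an equality. Finally add to $M$ a small positive multiple of the entire function $(\cosh\tau-\cos\tau x)/(1+x^2)$.
\qed

\subsection{Forms tangent to the worst-trajectory}
Let $h$ be a complex form of degree $m$ with no zero on the unit circle, and let $\psi=\arg h$. For even $N$ and even $|j|\le N$ we have $|h|^Ne^{ij\psi}=h^{(N+j)/2}\bar h^{(N-j)/2}$. Hence
\begin{equation}\label{comp}
|h|^N\Theta(\psi)\in\cP_{mN}\qquad\mbox{for every }\Theta\in\cP_N.
\end{equation}
Suppose moreover that $h$ is a constant times a product of $m$ linear forms $e^{i\theta}(1-ze^{-2i\theta})$ with $|z|<1$. The function $\log(1-ze^{-2i\theta})$ has only negative frequencies, on which $\Lambda=i\,d/d\theta$. It follows that
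\begin{equation}\label{arg}
\psi'=m-\Lambda\log|h|.
\end{equation}

\begin{Lemma}\label{l-ell}
There is $\kappa>0$ such that, for large $n$ and every $\theta_0$, the linear form
$$h(\theta)=e^{L_n(\theta_0)}\big(\cos(\theta-\theta_0)+(L_n'(\theta_0)+i\kappa)\sin(\theta-\theta_0)\big)$$
satisfies $\log|h|\le L_n$, with equality at $\theta_0$. Moreover $\sigma\ge\kappa$.
\end{Lemma}
\proof
Let $W=e^{L_n}$ and $\ell={\rm Re}\,h$. By (\ref{conv}), $W''+W\ge c$. For $|\theta-\theta_0|\le\pi$,
$$W(\theta)-\ell(\theta)=\int_{\theta_0}^\theta\sin(\theta-t)\,(W''+W)(t)\,dt\ge c\big(1-\cos(\theta-\theta_0)\big).$$
By periodicity the resulting inequality holds for all $\theta$. Multiplying it by the one at $\theta+\pi$ gives $W^2-\ell^2\ge c^2\sin^2(\theta-\theta_0)$. This proves the first statement, which also holds for $L$.

The nonnegative function $L-\log|h|$ vanishes at $\theta_0$, and $e^{-t\Lambda}$ preserves positivity. Hence $\Lambda(L-\log|h|)(\theta_0)\le0$. By (\ref{arg}), $\sigma(\theta_0)\ge\psi'(\theta_0)=\kappa$.
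\qed

At a switching point we need a tangent form whose argument turns at almost the speed $\sigma$ per unit of degree.

\begin{Lemma}\label{l-peak}
Let $s\in S$ and $0<\tau<\sigma(s)$. There exist $m$ and complex forms $h_n$ of degree $m$ with the following properties. They converge to a form $h$ with no zero on the unit circle and with $(\arg h)'(s)>m\tau$. For large $n$,
$$mL_n-\log|h_n|\ge c\sin^2(\theta-s),\qquad\mbox{with equality at }s.$$
\end{Lemma}
\proof
Take $s=0$. Let $F$ be a $\pi$-periodic $C^1$ function that is $C^2$ near $0$. Say that $F$ {\it touches} $L$ if $F-L$ and its derivative vanish at $0$, $F''(0)<L''(0\pm)$, and $F<L$ off $\pi\Z$. This property survives perturbations of $F$ that preserve $F(0)$ and $F'(0)$, and are small uniformly and in $C^2$ near $0$.

\medskip\noindent{\bf Step 1.} For small $\delta>0$ the function
$$L(\theta)-\delta\sin^2\theta-\tfrac12J_0\min(\theta,0)^2\chi(\theta/\delta),\qquad|\theta|\le\pi/2,$$
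touches $L$. It tends to $L$ in $C^{1,1/2}$ as $\delta\to0$. Its second derivative is bounded, and continuous near $0$. So its Fej\'er means converge to it in $C^{1,1/2}$, and in $C^2$ near $0$.

Add to such a mean a small combination of $1$ and $\sin2\theta$, to restore the value and the derivative at $0$. Since $\sigma>0$, we obtain in this way a $\pi$-periodic trigonometric polynomial $F$ touching $L$, with $1-\Lambda F>0$ everywhere and $1-\Lambda F(0)>\tau$.

\medskip\noindent{\bf Step 2.} Let $F_\xi=F+\xi\sin2\theta$. Fix $t,\xi_0>0$ so small that $\varrho_\xi=1-e^{t\Lambda}\Lambda F_\xi$ is positive for $|\xi|\le\xi_0$. Define $\theta_1,\dots,\theta_m$ by $\int_0^{\theta_j}\varrho_\xi=\pi j/m$, and put
$$h(\theta)=\prod_{j=1}^me^{i\theta}\big(1-e^{-2t-2i(\theta-\theta_j)}\big).$$
Then $m^{-1}\log|h|$ is a Riemann sum for the convolution of $\varrho_\xi\,d\theta/\pi$ with the smooth kernel $-\sum_{l\ge1}e^{-2lt}\cos(2l\theta)/l$. This convolution multiplies $e^{ij\theta}$ by $-e^{-t|j|}/|j|$ for even $j\ne0$. Hence, uniformly in $\xi$,
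$$m^{-1}\log|h|=F_\xi+{\rm const}+O(1/m)\qquad\mbox{in }C^2.$$

The $\theta_j$ depend continuously on $\xi$, and $F_\xi'(0)=L'(0)+2\xi$. So for large $m$ some $\xi=O(1/m)$ gives $m^{-1}(\log|h|)'(0)=L'(0)$. Multiply $h$ by a constant so that the values at $0$ agree too. For large $m$, the function $m^{-1}\log|h|$ touches $L$, and $(\arg h)'(0)>m\tau$ by (\ref{arg}). Fix such an $m$.

\medskip\noindent{\bf Step 3.} Put $h_n=h+h(0)\cos^{m-1}\theta\,(\mu_n\cos\theta+\nu_n\sin\theta)$. Choose real $\mu_n,\nu_n\to0$ so that $mL_n-\log|h_n|$ and its derivative vanish at $0$. For large $n$, this function has second derivative at least $c$ on both sides of $0$ in a fixed neighborhood. Outside that neighborhood (mod $\pi$) the function itself is at least $c$.
\qed

\section{The Lower Bound}\label{s-low}

In this section we prove Proposition \ref{p-low}. Let
$$u=pe^{-dL_n},\qquad\nu=\omega/d-u'/u\ge0.$$
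Since $u$ is periodic, $d\int_0^\pi\nu=\int_0^\pi\omega$. Thus $\log u$ has total variation $O(1/d)$. Fix $s\in S$ and normalize $p$ by $u(s)=1$, which does not change $\nu$. Then $u=1+O(1/d)$.

Consider the entire functions
$$G_n(z)=d\Big(p(s+z/d)\,e^{-dL_n(s)-L_n'(s)z}-1\Big).$$
For real $x$ we have $G_n(x)=d\big(u(s+x/d)e^{q_n(x)/d}-1\big)$, where
$$q_n(x)=d^2\big(L_n(s+x/d)-L_n(s)-L_n'(s)x/d\big)=O(x^2).$$
Hence $G_n(x)=O(1+x^2)$ for $|x|\le\sqrt d$.

Next we bound $G_n$ off the real line. The function $e^{id\zeta}p(\zeta)$ is a polynomial in $e^{i\zeta}$, so the logarithm of its modulus is bounded by the Poisson integral of its boundary values. With $\sigma_n=1-\Lambda L_n$, this gives for $y\ge0$
$$\log|p(\theta\pm iy)|\le d\big(y+e^{-y\Lambda}L_n(\theta)\big)+O(1)
=dL_n(\theta)+d\int_0^ye^{-t\Lambda}\sigma_n(\theta)\,dt+O(1).$$
Let $\tau>\sigma(s)$. Since $\sigma_n\to\sigma$ uniformly and $\sigma$ is continuous, we get $G_n(z)=O(d\,e^{\tau|{\rm Im}\,z|})$ for $|z|\le\sqrt d$.

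By these two bounds, $G_n(z)e^{i\tau z}(z+i)^{-2}$ is $O(1)$ on the boundary of the upper half disc of radius $\sqrt d$. The maximum principle and symmetry give
$$G_n(z)=O\big((1+|z|)^2e^{\tau|{\rm Im}\,z|}\big),\qquad|z|\le\sqrt d .$$
Since $\tau>\sigma(s)$ is arbitrary, a subsequence converges locally uniformly to an entire function $G$ of type at most $\sigma(s)$, real on $\R$. We take one subsequence for all $s\in S$.

We have $q_n\to q$, where $q(x)=\frac12L''(s\pm)x^2$ for $\pm x\ge0$. Therefore
$$d\log u(s+x/d)=d\log(1+G_n(x)/d)-q_n(x)\ \longrightarrow\ v(x):=G(x)-q(x).$$
As $\omega$ is bounded, for $x_1<x_2$ we get
\begin{equation}\label{drop}
v(x_1)-v(x_2)=\lim\ d\int_{s+x_1/d}^{s+x_2/d}\nu\ \ge0.
\end{equation}
Now $q'(x)$ is a linear function minus $\frac12J_s|x|$. Thus $-v'=\frac12J_s(M(x)-|x|)\ge0$, with $M$ entire of type at most $\sigma(s)$. By Lemma \ref{l-maj},
$$v(-\infty)-v(+\infty)\ge\frac{\pi^2J_s}{6\sigma(s)^2}.$$
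For large $n$, the intervals in (\ref{drop}) belonging to different $s$ are disjoint. Summing over $s$ and letting $x_1\to-\infty$, $x_2\to+\infty$, we obtain $\int_0^\pi\omega\ge\cC$.
\qed

\section{Construction of the Lyapunov Function}\label{s-up}

In this section we prove Proposition \ref{p-up}. We first define a model $u_*$ for $pe^{-dL_n}$. We then approximate it by elements of $e^{-dL_n}\cP_d$, separately away from $S$ and near $S$.

\subsection{The model function}
For each $s\in S$ choose $0<\tau_s<\sigma(s)$ and a function
$$D_s(y)=\tfrac12J_s\big(M_s(y)-|y|\big),$$
where $M_s$ has type at most $\tau_s$ and satisfies the estimates of Lemma \ref{l-maj}. Since $\int_0^\pi\omega>\cC$, we can arrange that $\sum_s\int D_s<\int_0^\pi\omega$.

Take the forms $h_n$ given by Lemma \ref{l-peak} for $s$ and $\tau_s$. Multiply them by unimodular constants so that $\psi=\arg h_n$ vanishes at $s$. Fix disjoint closed intervals $U_s$, centered at the points $s$, on which $\psi'\ge c$ and $|\psi|<\pi/4$. On $U_s$ we use the coordinate
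$$y=y(\theta)=\frac{d}{\psi'(s)}\,\psi(\theta).$$
Then $y'(s)=d$, and $y'(\theta)$ is comparable to $d$ on $U_s$.

Define the $\pi$-periodic function $u_*$ by $u_*(0)=1$ and
\begin{equation}\label{model}
u_*'(\theta)=\frac1d\Big(\gamma_n\,\omega(\theta)-\sum_sD_s(y)\,\chi(y/\sqrt d)\,y'(\theta)\Big).
\end{equation}
The term of index $s$ is zero outside $U_s$, and the number $\gamma_n$ makes the mean of (\ref{model}) vanish. Then $\lim\gamma_n<1$, $u_*=1+O(1/d)$ and $u_*'=O(1)$.

Finally let $\zeta_s=\chi(y/(2\sqrt d))$ on $U_s$, and $\zeta_s=0$ elsewhere (mod $\pi$).

\subsection{Away from the switching points}
The function $(1-\sum_s\zeta_s)u_*$ vanishes on the supports of the terms $D_s\chi$, and in particular within distance $c/\sqrt d$ of $S$. Its derivative of order $j$ is $O(d^{j/2})$. A partition of unity splits it into $O(\sqrt d)$ functions $\varphi$ with the same bounds. Each is supported (mod $\pi$) in an interval of length $O(d^{-1/2})$ that does not meet $S$.

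Take $\theta_0$ in such an interval and $h$ from Lemma \ref{l-ell}. Put $g=d(L_n-\log|h|)\ge0$. Since $g(\theta_0)=g'(\theta_0)=0$, we have $g^{(j)}=O(d^{j/2})$ on the interval for all $j\ge0$. The map $\arg h$ is a diffeomorphism of $\R/\pi\Z$. Its derivatives and those of its inverse are bounded uniformly in $n$ and $\theta_0$.

As a function of $\arg h$, the product $\varphi e^g$ therefore has $l$-th Fourier coefficient $O(d^{j/2}|l|^{-j})$ for every $j$. Its Fourier sum $\Theta\in\cP_d$ approximates it in $C^1$ up to $O(d^{-\infty})$. By (\ref{comp}), $e^{-g}\Theta(\arg h)\in e^{-dL_n}\cP_d$. Since $g\ge0$ and $g'=O(d)$ everywhere, this function equals $\varphi+O(d^{-\infty})$ in $C^1$.

Summing, we obtain $u_{\rm out}\in e^{-dL_n}\cP_d$ with
\begin{equation}\label{outer}
u_{\rm out}=\Big(1-\sum_s\zeta_s\Big)u_*+O(d^{-\infty})\qquad\mbox{in }C^1.
\end{equation}

\subsection{Near a switching point}
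Fix $s$ and drop it from $D_s,M_s,J_s,\tau_s$. Let $N=2\lfloor d/(2m)\rfloor$ and
$$g=N\big(mL_n-\log|h_n|\big)+(d-mN)\big(L_n-L_n(s)\big).$$
By (\ref{comp}), $e^{-g}\Theta(\psi)\in e^{-dL_n}\cP_d$ for every $\Theta\in\cP_N$. Since $0\le d-mN<2m$, Lemma \ref{l-peak} gives
\begin{equation}\label{g}
g(s)=0,\qquad g\ge cd\sin^2(\theta-s)-O(1),\qquad g'(\theta)=O(1+d|\theta-s|).
\end{equation}
The higher one-sided derivatives of $g$ are $O(d)$, and $g''$ jumps by $-d(J+o(1))$ at $s$.

From here to (\ref{E}), all functions are regarded as functions of $y\in\R$, and primes are derivatives in $y$. The function $w=\zeta_se^g$ is $C^1$, smooth on each side of $0$, and supported in $|y|\le4\sqrt d$. Writing $[\,\cdot\,]$ for the jump at $0$, we have
$$w(0)=1,\qquad w^{(j)}=O(d^{-j/2}),\qquad[w'']=-\frac{J+o(1)}d .$$
By (\ref{model}), on $U_s$ we have $u_*=v-I/d$, where
$$I(y)=\int_0^yD(t)\chi(t/\sqrt d)\,dt .$$
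Here $v$ is smooth, $v=1+O(1/d)$, and $v^{(j)}=O(d^{-j})$. Also $I=O(1)$, while $I'$ and $I''$ are $O(\yy^{-2})$. We shall show that $F:=wu_*$ has almost no high frequencies.

Since $\lim N\psi'(s)/d>\tau$, we can fix $\tau_1>\tau$ with $\tau_1d/\psi'(s)\le N$ for large $n$. Let $K$ be a real even Schwartz function such that $\widehat K=1$ near $[-\tau,\tau]$ and $\widehat K$ is supported in $[-\tau_1,\tau_1]$. Put $\Pi\varphi=\varphi-K*\varphi$.

Let $K_j$, $j\ge1$, be the successive primitives of $\delta_0-K$ that vanish at $-\infty$, where $\delta_0$ is the Dirac mass. All moments of $\delta_0-K$ vanish, so the $K_j$ are bounded and rapidly decreasing. If $\varphi$ is compactly supported and smooth on each side of $0$, integration by parts gives
\begin{equation}\label{jump}
\Pi\varphi=\sum_{l=0}^{j-1}[\varphi^{(l)}]\,K_{l+1}+K_j*\varphi^{(j)},
\end{equation}
where $\varphi^{(j)}$ is the pointwise derivative.

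Convolution with a bounded rapidly decreasing kernel preserves the bound $O(\yy^{-2})$. Moreover $1/d=O(\yy^{-2})$ on the support of $w$. With these facts we estimate the three terms of
$$F'=(wv)'-\frac1d\,w'I-\frac1d\,wI'.$$
\begin{itemize}
\item Apply (\ref{jump}) to $\varphi=(wv)'$ with $j=4$. We have $[\varphi]=0$ and $[\varphi']=-(J+o(1))/d$. The next two jumps are $O(d^{-3/2})$, and $\varphi^{(4)}=O(d^{-3/2}\yy^{-2})$. Hence
$$\Pi\big((wv)'\big)=-\frac JdK_2+o(1/d)\,\yy^{-2}.$$
\item The function $\varphi=w'I$ is $C^1$, because $I(0)=0$. Moreover $\varphi''=w'''I+2w''I'+w'I''=O(d^{-1/2}\yy^{-2})$. By (\ref{jump}) with $j=2$,
$$\Pi(w'I)=O(d^{-1/2}\yy^{-2}).$$
\item We have $wI'=\tilde wD$, where $\tilde w=w\chi(y/\sqrt d)$ has Lipschitz constant $O(d^{-1/2})$ and $\tilde w(0)=1$. Since $\Pi M=0$ and $\Pi|y|=2K_2$, we have $\Pi D=-JK_2$. Therefore
\begin{align*}
\Pi(\tilde wD)(y)&=\tilde w(y)\,\Pi D(y)+\int K(y-t)\big(\tilde w(y)-\tilde w(t)\big)D(t)\,dt\\
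&=-JK_2(y)+O(d^{-1/2}\yy^{-2}).
\end{align*}
\end{itemize}
The two multiples of $K_2$ cancel in $\Pi F'$: the corner of the majorant compensates the jump of the curvature. The function $E=\Pi F$ tends to zero at $\pm\infty$. Integrating from there, we conclude that
\begin{equation}\label{E}
E'=o(1/d)\,\yy^{-2},\qquad E=o(1/d)\,\yy^{-1}.
\end{equation}

Now put
$$\Theta(t)=\sum_{l\in\Z}(K*F)\Big(\frac d{\psi'(s)}(t+l\pi)\Big),\qquad u_s=e^{-g}\Theta(\psi).$$
By Poisson summation and the choice of $\tau_1$, we have $\Theta\in\cP_N$. Hence $u_s\in e^{-dL_n}\cP_d$.

Since $\Theta=O(1)$ and $\Theta'=O(d)$, (\ref{g}) shows that $u_s$ is exponentially small in $C^1$ outside $U_s$ (mod $\pi$). On $U_s$, the terms with $l\ne0$ are evaluated at distance at least $cd|l|$ from the support of $F$. So there
$$u_s=\zeta_su_*-e^{-g}E+O(d^{-\infty})\qquad\mbox{in }C^1.$$
We return to derivatives in $\theta$. By (\ref{g}), $e^{-g}=O(1)$ and $g'=O(\yy)$ on $U_s$. With (\ref{E}) this gives, on $U_s$,
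\begin{equation}\label{inner}
u_s-\zeta_su_*=o(1),\qquad(u_s-\zeta_su_*)'=o(1)\yy^{-2}+o(1/d).
\end{equation}

\subsection{End of the construction}
Let $u=u_{\rm out}+\sum_su_s=pe^{-dL_n}$, with $p\in\cP_d$. By (\ref{outer}) and (\ref{inner}), $u\to1$ uniformly and $u'=O(1)$. In particular $p>0$.

Where $|y|\ge\sqrt d$, the error $o(1)\yy^{-2}$ is $o(1/d)$. Where $|y|\le\sqrt d$, it is absorbed by the negative term of (\ref{model}), whose modulus is at least $c\yy^{-2}$. Hence $u'\le\gamma_n\omega/d+o(1/d)$ everywhere. Since $\lim\gamma_n<1$ and $\omega\ge c$, for large $n$ we get
$$p'/p-dL_n'=u'/u<\omega/d .$$
Proposition \ref{p-up} is proved.
\qed

\section{Proof of the Main Results}\label{s-end}

For a positive definite form $V=r^dp(\theta)$ we have
\begin{equation}\label{lie}
\frac{\nabla V\cdot Xx}{d\,V}=(a_X-fb_X)+q\,b_X,\qquad q:=\frac{p'}{d\,p}+f .
\end{equation}

\subsection{The minimal degree}
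We prove Theorem \ref{t-main}, except for formula (\ref{C}). In case {\bf S2}, and in case {\bf S4} with $\cR>1$, some periodic switching law is exponentially unstable. This persists under perturbation. So by Theorem \ref{t-bbm} only the three listed cases occur.

In case {\bf 1}, a homogeneous Lyapunov function of $(A,B)$ works for all nearby pairs. In case {\bf 2}, nearby pairs have $\Gamma<0$, so those that are GUAS are in case {\bf S1}.

Consider case {\bf 3}. Conjugating $(A_n,B_n)$ by matrices tending to the identity, we may assume that all pairs have the same switching lines. Let $f_n$ be the function $f$ of $(A_n,B_n)$, and put
$$\varepsilon_n=-\log\cR(A_n,B_n)>0,\qquad L_n(\theta)=-\int_0^\theta(f_n+\varepsilon_n/\pi).$$
Then $\varepsilon_n\sim1-\cR(A_n,B_n)\to0$, and the functions $L_n$ are as in {\bf (H1)}. In (\ref{lie}), written for the pair $(A_n,B_n)$,
$$q=\frac1d\Big(\frac{p'}p-dL_n'\Big)-\frac{\varepsilon_n}\pi .$$

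\noindent{\bf Upper bound.} Let $C>\cC$, and let $d$ be the least positive even integer with $d^2\varepsilon_n\ge C$. Proposition \ref{p-up} with $\omega=C/\pi$ gives $p$ with $q<0$ and $q=O(1/d)$.

Let $X$ be $A_n$ or $B_n$. On a fixed neighborhood of the arc where its limit is active we have $b_X>0$. There (\ref{lie}) is negative, by property {\bf i)}. Outside this neighborhood $a_X-f_nb_X\le-c$, and (\ref{lie}) is again negative for large $n$. Thus $d(A_n,B_n)\le\sqrt{C/\varepsilon_n}+2$.

\medskip\noindent{\bf Lower bound.} Take a polynomial Lyapunov function of $(A_n,B_n)$ of least degree, and let $V$ be its homogeneous part of highest degree. By scaling, $V$ is nonnegative and nonincreasing along trajectories. If $V$ vanished at some $x\neq0$, it would vanish on the worst-trajectory from $x$. This trajectory meets every line through the origin, so $V$ would be zero. Hence $V$ is positive definite, and its degree $d$ is even.

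Suppose that $d^2\varepsilon_n\le C<\cC$ along a subsequence. Replace $V$ by its highest power whose degree still satisfies this inequality. Then $d\to\infty$. Formula (\ref{lie}) for an active matrix gives $q\le0$, so $p'/p-dL_n'\le C/(\pi d)$. This contradicts Proposition \ref{p-low}.
\qed

\begin{Remark}\rm
The lower bound applies equally to the first nonzero Taylor term of a $C^\infty$ Lyapunov function defined near the origin. So in case {\bf 3} every such function vanishes at the origin to order at least $(1-o(1))\sqrt{\cC/(1-\cR)}$.
\end{Remark}

\subsection{The Lyapunov exponent}
We prove Theorem \ref{t-exp}. Subtracting $\lambda(\cA){\rm Id}$, we may assume {\bf (H0)}. Take $L_n=L$, so that $q=(p'/p-dL')/d$.

Suppose that $\lambda_d<\mu/d^2$ for some $\mu>0$ and infinitely many $d$. Then (\ref{lie}) gives $q\beta\le\mu/d^2$. Proposition \ref{p-low} with $\omega=\mu/\beta$ yields $\mu T\ge\cC$.

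Conversely let $\mu T>\cC$. The function $\beta$ is piecewise continuous and lies between two positive constants. So there is a smooth $\pi$-periodic $\omega>0$ with $\omega\beta<\mu$ and $\int_0^\pi\omega>\cC$. Take $p$ from Proposition \ref{p-up}, and let $X\in\cA$.

On a neighborhood of the compact set where $X$ is active we have $0<\omega b_X<\mu$. There (\ref{lie}) is at most $\mu/d^2$. Elsewhere it is at most $-c+O(1/d)$. Hence $\lambda_d\le\mu/d^2$ for large $d$.
\qed

\subsection{The constant for a pair}
We prove (\ref{C}). Let $s\in S$, and rotate the plane so that $s=0$. Put $z(\theta)=f(\theta)e+e^\perp$. By (\ref{Lam}) and $\int_0^\pi f=0$,
$$\pi\sigma(0)=\int_0^\pi\Big(1+f(0)f(\theta)+\big(f(0)-f(\theta)\big)\cot\theta\Big)d\theta
=\int_0^\pi\frac{[z(0),z(\theta)]}{\sin\theta}\,d\theta .$$
Where $X$ is active, $z=Xe/b_X$. Both matrices are active at $0$. So on the arc of $X$ the last integrand equals $\det X/(b_X(0)b_X(\theta))$. Since $d\theta/b_X$ is the element of time,
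$$\sigma(s)=\frac1\pi\Big(\frac{t_1\det A}{b_A(s)}+\frac{t_2\det B}{b_B(s)}\Big).$$

Suppose that $Bx=\alpha^\pm Ax$ on the line of angle $s$. Then $b_B(s)=\alpha^\pm b_A(s)$, and $\det B=\alpha^+\alpha^-\det A$. Using (\ref{ric}) and (\ref{alpha}) we find
$$\sigma(s)=\frac{(t_1+\alpha^\mp t_2)\det A}{\pi\,b_A(s)},\qquad
J_s=\Big|\frac{\det A}{b_A(s)^2}-\frac{\det B}{b_B(s)^2}\Big|=\frac{\sqrt\Delta}{\alpha^\pm\,b_A(s)^2}.$$
Substitution in Definition \ref{d-C} gives (\ref{C}).
\qed

\noindent{\bf Proof of Corollary \ref{c-jordan}.}
In the normal form $2\Gamma=2\eta\rho-k$, which gives $\Delta$ and $\alpha^\pm$. Along $\dot x=Ax$ the ratio $x_1/x_2$ grows with unit speed. Its values on the two switching lines differ by $\sqrt\Delta/(\eta k)$, which gives $t_1$, as in \cite{BB}.

Along $\dot x=Xx$ the quantity $[x,Xx]$ is multiplied by $e^{t\,Tr(X)}$ in time $t$. Following it over half a turn gives $\cR^2=(\alpha^+/\alpha^-)^{\pm1}e^{2\eta t_1+2\rho t_2}$. Since $\cR=1$, the sign is $+$, and we obtain $t_2$.

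If $B$ is nondiagonalizable, rescale so that $\eta=\rho=-1$. By symmetry $t_2=t_1=:t$, and $t^2=1-4/k$. Hence $\sqrt\Delta=4t/(t^2-1)$ and $\alpha^\pm=(t\pm1)/(t\mp1)$. The condition $\cR=1$ becomes $t=\coth t$, and (\ref{C}) becomes $\pi^4/(3t^3)$.
\qed

\end{document}
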